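# Monotone Dimension and the Complexity of Inferring Fenced Invariants With a SAT Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive invariant is *forwards fenced* if its boundary is reachable in a bounded number of steps. Feldman and Shoham showed that such invariants can be inferred with polynomially many SAT calls when they have both a short CNF and a short DNF. We show that neither normal form is needed, provided that the algorithm may be randomized and may output a circuit. For propositional systems and with a SAT oracle, we prove:

1. If a forwards-fenced invariant exists, an invariant can be found in expected time polynomial in its circuit size, its *monotone dimension*, and the number of variables. No monotone basis is given.
2. With DNF size in place of circuit size, a weaker *mixed* fence suffices, in which each boundary edge is witnessed by either forwards or backwards reachability.

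Both bounds remain polynomial for fences with holes of constant dimension. Together with exponential black-box lower bounds, they determine exactly which combinations of CNF size, DNF size and monotone dimension make the inference of invariants with small circuits tractable under the forwards, backwards and mixed fences.

## 1 Introduction

SAT-based algorithms such as interpolation [14] and IC3/PDR [4] routinely find inductive invariants. Yet the problem is hard in the worst case, even when SAT calls are free and a short invariant exists [7, 13]. A theory of invariant inference should say which properties of a system and its invariant remove this hardness. This paper studies that question for the *fence conditions* of Feldman, Sagiv, Shoham and Wilcox [8] and the complexity measures of Bshouty's *monotone theory* [5].

An invariant $I$ is forwards fenced if every state of $I$ that has a Hamming neighbor outside $I$ is reachable within a given number of steps. The monotone theory represents $I$ as a conjunction of *unate* functions, that is, functions that become monotone after some variables are negated. The least number of conjuncts is the *monotone dimension* $\mathrm{mdim}(I)$. It is at most the CNF size of $I$, and can be exponentially smaller.

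Feldman and Shoham [9] used this theory to infer forwards-fenced invariants with complexity polynomial in both the CNF size and the DNF size. We weaken the syntactic assumption of their theorem, and separately its assumption on reachability. We then show where each weakening must stop.

***Inference from the monotone dimension.*** Our main result is that, under the forwards fence condition, an invariant can be inferred with a SAT oracle in expected time polynomial in the number of variables, the circuit size of $I$, and $\mathrm{mdim}(I)$ (Theorem 3). This covers every conjunction of polynomially many unate constraints with polynomial-size circuits. Clauses and linear inequalities are such constraints. So are graph connectivity and acyclicity. The algorithm is not told the form of the constraints or their polarities. It is randomized, and it outputs a circuit that it has verified to be an inductive invariant.

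***Inference with weaker fences.*** The bounds of [8, 9] need one entire side of the boundary to be visible to bounded model checking. We introduce the *mixed* fence, which asks only that each edge crossing the boundary have a forwards-reachable or a backwards-reachable endpoint. Under the mixed fence, randomized inference is polynomial in the number of variables, the DNF size and the monotone dimension (Theorem 4). This class of invariants contains the class of [9]. We also allow holes in either fence, at a cost of $n^{O(r)}$ for holes of dimension $r$ over $n$ variables.

***A classification.*** Suppose that a randomized black-box algorithm may take expected time polynomial in the number of variables, the reachability bound, the circuit size of $I$, and a chosen set of further measures. We determine exactly when inference is possible (Theorem 6).

| Fence | The chosen measures must include |
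|---|---|
| forwards | $\mathrm{mdim}(I)$ or $\mathrm{cnf}(I)$ |
| backwards | $\mathrm{mdim}(\neg I)$ or $\mathrm{dnf}(I)$ |
| mixed | $\{\mathrm{dnf}(I),\mathrm{mdim}(I)\}$, or $\{\mathrm{cnf}(I),\mathrm{mdim}(\neg I)\}$, or $\{\mathrm{cnf}(I),\mathrm{dnf}(I)\}$ |

***Using a basis without finding it.*** If $\mathrm{mdim}(I)=k$, then there are $k$ *basis* states such that each $x\notin I$ spans, with one of them, a cube that misses $I$. The basis is unknown, and counterexamples need not lie near it. Our key observation is that it need not be found.

Start from a state outside $I$, and turn 1's into 0's for as long as the state stays outside $I$. The fence makes this walk computable. At the final state $y$, no 1 can be lowered, so the basis state that serves $y$ has a 1 wherever $y$ does. Consequently, if two final states $y,y'$ are served by the same basis state, the path from $y$ up to $y\lor y'$ and down to $y'$ misses $I$. This path does not depend on the basis.

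Thus among any $k+1$ states outside $I$, bounded model checking proves that some two lie on the same side of $I$. We combine this with a voting procedure that produces many states, no two of which the current hypotheses treat alike. Learning that two of them lie on the same side then refutes many hypotheses.

In summary, the contributions are:

- a reduction from invariant inference to finding pairs of states on the same side of the invariant (§4);
- a randomized algorithm for the forwards fence that is polynomial in circuit size and monotone dimension (§5);
- a randomized algorithm for the mixed fence that is polynomial in DNF size and monotone dimension (§6);
- black-box lower bounds that complete the classification (§7).

§2 and §3 give notation and background. §8 discusses related work and §9 concludes.

## 2 Preliminaries

***States and cubes.*** A *state* is an element of $\{0,1\}^n$. Formulas and circuits are identified with the sets of states that satisfy them. We write $x\le y$ for the bitwise order and $x\lor y$ for bitwise disjunction.

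A *cube* is a set obtained by fixing some bits, and its *dimension* is the number of free bits. An *edge* is a cube of dimension 1. The *interval* $[x,y]$ is the smallest cube containing $x$ and $y$. Its dimension is their Hamming distance. A set $J$ *splits* a cube if the cube meets both $J$ and its complement. The number of states within distance $r$ of a given state is
$$N_r=\sum_{i\le r}\binom ni\le (n+1)^r .$$

We write $\mathrm{size}(I)$, $\mathrm{cnf}(I)$ and $\mathrm{dnf}(I)$ for the least number of gates, clauses and terms in a circuit, CNF and DNF for $I$, respectively.

***Transition systems.*** A transition system $(\mathit{Init},\delta,\mathit{Bad})$ consists of initial states, a transition relation and bad states. An *inductive invariant* is a set $I$ that contains $\mathit{Init}$, misses $\mathit{Bad}$, and is closed under $\delta$. Let $\mathrm{Fwd}_s$ be the set of states reachable from $\mathit{Init}$ in at most $s$ steps. Let $\mathrm{Bwd}_s$ be the set of states that can reach $\mathit{Bad}$ in at most $s$ steps. Every inductive invariant contains $\mathrm{Fwd}_s$ and misses $\mathrm{Bwd}_s$.

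The *dual* system is $(\mathit{Bad},\delta^{-1},\mathit{Init})$. Passing to it complements the inductive invariants and exchanges $\mathrm{Fwd}_s$ with $\mathrm{Bwd}_s$.

***Use of SAT.*** An *invariant check* of a circuit $H$ either confirms that $H$ is an inductive invariant or returns a *counterexample*. A counterexample is an initial state outside $H$, a bad state in $H$, or a transition $(x,x')$ with $x\in H$ and $x'\notin H$. A *bounded model checking (BMC)* call decides whether a given state is in $\mathrm{Fwd}_s$, or whether it is in $\mathrm{Bwd}_s$.

As in [9], other SAT calls are also allowed, and each call is answered in one step. Our time bounds suppress the cost of writing the system and its $s$-step unrolling into a call. They hold whichever models the solver returns. We use one external result.

**Theorem 1 (Bellare, Goldreich and Petrank [2]).** *There is a randomized algorithm with a SAT oracle that, given a satisfiable circuit, returns a uniformly distributed satisfying assignment in expected polynomial time.*

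The generator of [2] may report failure, with probability bounded away from 1. The form above follows by repeating it.

## 3 Background: The Monotone Theory

The notions in this section are Bshouty's [5]. We use the geometric presentation of [9].

For a state $b$, a set $\psi$ is *$b$-monotone* if $v\in\psi$ and $v\in[x,b]$ imply $x\in\psi$. It is *unate* if it is $b$-monotone for some $b$. The least $b$-monotone superset of $I$ is
$$\mathcal M_b(I)=\{x : [x,b]\cap I\ne\emptyset\}.$$

**Definition 1 (Monotone dimension).** A set $B$ of states is a *basis* for $I$ if $I=\bigcap_{b\in B}\mathcal M_b(I)$. The *monotone dimension* $\mathrm{mdim}(I)$ is the least size of a basis.

Since $I\subseteq\mathcal M_b(I)$ always holds, $B$ is a basis for $I$ exactly when
$$\text{for every } x\notin I \text{ there is } b\in B \text{ with } [x,b]\cap I=\emptyset. \tag{1}$$

**Lemma 1.** *A conjunction of $k$ unate sets has monotone dimension at most $k$. In particular, $\mathrm{mdim}(I)\le\mathrm{cnf}(I)$ and $\mathrm{mdim}(\neg I)\le\mathrm{dnf}(I)$.*

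*Proof.* If $x$ violates a $b$-monotone conjunct, then so does every state of $[x,b]$. Taking one $b$ per conjunct therefore gives (1). Clauses are unate, and $\neg I$ has a CNF with $\mathrm{dnf}(I)$ clauses. ∎

**Example 1.** Let the variables record which links are active in a complete network on $v$ nodes. The property "the active links connect all nodes" has a polynomial-size circuit and monotone dimension 1. Its CNF needs a clause for each of the $2^{v-1}-1$ cuts, and its DNF needs a term for each of the $v^{v-2}$ spanning trees. Conjoining $k-1$ further unate constraints, of any polarities, leaves the monotone dimension at most $k$.

## 4 Inference by Threshold Voting

This section develops the procedure behind both upper bounds. It does not use a fence condition.

A *hypothesis* is a string $c\in\{0,1\}^L$ that denotes a set of states $J_c$, where $x\in J_c$ is decidable in polynomial time. We assume that some hypothesis $c^*$ denotes an inductive invariant.

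**Definition 2 (Probe).** Let $D\ge1$ and $T=16D$. A *probe of width $D$* receives states $x_1,\dots,x_T$, performs BMC calls, and returns a *record*. It comes with a polynomial-time test of whether a hypothesis *passes* a record. Two states are *linked* by a record if, for every passing $c$, the set $J_c$ contains both or neither. Every returned record must satisfy:

- **(P1)** The hypothesis $c^*$ passes.
- **(P2)** If $c$ and $c'$ pass, and $x_j\in J_c\setminus J_{c'}$ for more than $D$ indices $j$, then $x_i$ and $x_j$ are linked for some $i\ne j$.

**Theorem 2.** *Given a probe of width $D$ whose running time and record length are at most $\ell$, Algorithm 1 finds an inductive invariant. In expectation it makes $O(D^2L)$ invariant checks and $O(DL)$ probes, and takes time $\mathrm{poly}(n,L,D,\ell)$ with a SAT oracle.*

The algorithm accumulates *evidence*, which consists of counterexamples and records. A hypothesis $c$ is *refuted* by an initial state outside $J_c$, a bad state in $J_c$, a transition that leaves $J_c$, or a record that $c$ does not pass. Thus $c^*$ is never refuted.

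The evidence of one round, at most $T$ counterexamples and one record, can be encoded in $\ell'=O(\ell+Tn)$ bits. Put
$$\eta=\frac1{4T},\qquad \theta_j=\frac14+\frac{j-1}{2T},\qquad M=\frac{6(\ell'+1)}{\eta}.$$

**Algorithm 1 (Threshold voting).** Repeat the following round.

1. Let $V$ be the set of hypotheses not refuted so far. Draw $c_1,\dots,c_M$ from $V$, independently and uniformly.
2. For a state $x$, let $v(x)$ be the fraction of indices $a$ with $x\in J_{c_a}$.
3. For $j=1,\dots,T$, check the candidate $H_j=\{x: v(x)\ge\theta_j\}$. If it is an inductive invariant, return it. Otherwise add the counterexample to the evidence.
4. If all $T$ counterexamples are transitions $(x_j,x'_j)$, run the probe on $x_1,\dots,x_T$ and add its record to the evidence.

A single majority vote would not suffice, because the vote may drop only slightly along the counterexample transition. Such a transition does, however, supply a state whose vote is close to the threshold. Using many thresholds supplies states with well-separated votes.

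**Lemma 2.** *In a round that does not return, the new evidence refutes at least an $\eta$ fraction of $c_1,\dots,c_M$.*

*Proof.* Suppose that it refutes a smaller fraction. All thresholds lie in $[1/4,3/4)$. An initial state outside $H_j$, or a bad state in $H_j$, would therefore refute at least a quarter of the sample. Hence all counterexamples are transitions, and the probe is run.

We have $v(x_j)\ge\theta_j>v(x'_j)$, and the transition $(x_j,x_j')$ refutes at least a $v(x_j)-v(x'_j)$ fraction of the sample. So
$$\theta_j\le v(x_j)<\theta_j+\eta .$$
Consecutive thresholds differ by $2\eta$. It follows that $v(x_j)\in[1/4,3/4]$ for all $j$, and that $|v(x_i)-v(x_j)|>\eta$ for $i\ne j$.

If $x_i$ and $x_j$ were linked, only refuted hypotheses could distinguish them, and their votes would differ by less than $\eta$. So no two are linked. By (P2), if $c_a$ and $c_b$ are both unrefuted, then $J_{c_a}\setminus J_{c_b}$ contains $x_j$ for at most $D$ indices $j$.

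Now average over all $M^2$ ordered pairs $(a,b)$. Less than a $2\eta$ fraction of them have a refuted member, so
$$\sum_{j=1}^T v(x_j)\bigl(1-v(x_j)\bigr)=\frac1{M^2}\sum_{a,b}\bigl|\{j: x_j\in J_{c_a}\setminus J_{c_b}\}\bigr|\le D+2\eta T=D+\tfrac12 .$$
The left side is at least $3T/16=3D$, a contradiction. ∎

The evidence is chosen after the sample is drawn. It is short, however, so a union bound in the style of Occam's razor [3] transfers Lemma 2 from the sample to $V$.

**Lemma 3.** *Whatever happened earlier, with probability at least $1/2$ a round either returns or refutes at least an $\eta/2$ fraction of $V$.*

*Proof.* Fix a possible value of the round's evidence that refutes less than an $\eta/2$ fraction of $V$. By the Chernoff bound, it refutes at least $\eta M$ of the samples with probability at most $e^{-\eta M/6}=e^{-(\ell'+1)}$. There are at most $2^{\ell'}$ possible values. So with probability at least $1/2$, no such value refutes $\eta M$ samples. In that event, Lemma 2 shows that the evidence of a round that does not return is not one of these values. ∎

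*Proof of Theorem 2.* The output is correct because it has been checked. The set $V$ starts with $2^L$ elements and always contains $c^*$. It can therefore shrink by a factor of $1-\eta/2$ at most $2L/\eta=8TL$ times. By Lemma 3, the number of rounds is stochastically dominated by a sum of $8TL+1$ independent geometric variables of mean 2. This gives the bounds on checks and probes.

Membership in $V$ is computed by a circuit of size polynomial in $L$ and the length of the evidence, so Theorem 1 implements step 1. Each $H_j$ has a polynomial-size circuit. Hence round $i$, given any history, takes expected time $\mathrm{poly}(i,n,L,D,\ell)$. Every fixed moment of the number of rounds is polynomial in $TL$, and the time bound follows. ∎

## 5 Efficient Inference From the Monotone Dimension

### 5.1 Fence Conditions and Their Mesh

Following [8], an inductive invariant $I$ is *forwards $s$-fenced* if, for every edge that $I$ splits, the endpoint in $I$ belongs to $\mathrm{Fwd}_s$. It is *backwards $s$-fenced* if, for every such edge, the endpoint outside $I$ belongs to $\mathrm{Bwd}_s$. We generalize both conditions.

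**Definition 3 (Mesh).** The *mesh* of $I$ with respect to a set $W$ of states is the largest dimension of a cube that is split by $I$ and misses $W$. It is 0 if there is no such cube. The *forwards*, *backwards* and *mixed $s$-mesh* are obtained by taking $W$ to be $\mathrm{Fwd}_s$, $\mathrm{Bwd}_s$ and $\mathrm{Fwd}_s\cup\mathrm{Bwd}_s$, respectively. An invariant is *mixed $s$-fenced* if its mixed $s$-mesh is 0.

Every split cube contains a split edge. So the mesh is 0 exactly when every split edge has an endpoint in $W$. Since $\mathrm{Fwd}_s\subseteq I$, forwards mesh 0 is precisely the forwards fence condition, and likewise backwards. The mixed mesh is at most each of the other two.

**Example 2.** Fix $d\ge2$. Suppose that the states of Hamming weight divisible by $d$ all lie in $\mathrm{Fwd}_s\cup\mathrm{Bwd}_s$, and that no other state is reachable in either direction. This can happen in a system that conserves the weight modulo $d$. A cube of dimension $d-1$ contains states of $d$ consecutive weights, so every invariant has mixed mesh at most $d-2$.

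For $d=2$, every invariant is thus mixed fenced. In contrast, a single split edge with an odd inner endpoint defeats the forwards fence for every bound. One with an odd outer endpoint defeats the backwards fence.

### 5.2 Inference With the Forwards Fence

**Theorem 3.** *Suppose that a system has an inductive invariant $I$ with $\mathrm{size}(I)\le S$, $\mathrm{mdim}(I)\le k$, and forwards $s$-mesh at most $r$. A randomized algorithm with a SAT oracle finds an inductive invariant, represented by a circuit, in expected time $\mathrm{poly}(n,S,k,N_r)$. In particular, if $I$ is forwards $s$-fenced, the expected time is $\mathrm{poly}(n,S,k)$.*

We assume that $s,r,S,k$ are given and that $k\ge1$. Remark 1 removes the need to know them. By Theorem 2, it suffices to construct a probe. The same probe is used in §6, so we describe it for a set $W$ that is either $\mathrm{Fwd}_s$ or $\mathrm{Fwd}_s\cup\mathrm{Bwd}_s$.

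Call an edge *open* if it lies in a cube of dimension $r+1$ that misses $W$. For $r=0$ this means that neither endpoint is in $W$.

To *inspect* a state $u$ is to ask, for every state within distance $r+1$ of $u$, whether it is in $\mathrm{Fwd}_s$. When $W=\mathrm{Fwd}_s\cup\mathrm{Bwd}_s$, we also ask whether it is in $\mathrm{Bwd}_s$. The answers determine which edges at $u$ are open.

**Algorithm 2 (Descend and join).** On input $x_1,\dots,x_T$:

1. For each $j$, set $y_j\gets x_j$ and inspect it. While an open edge joins $y_j$ to a state $u<y_j$, set $y_j\gets u$ and inspect it.
2. For each ordered pair $i\ne j$, inspect every state on the path that climbs from $y_i$ to $y_i\lor y_j$, raising bits from left to right.
3. Return the set $Y$ of inspected states, the set $O\supseteq Y$ of states asked about, and the answers.

Here $|Y|\le(T+T^2)(n+1)$ and $|O|\le|Y|\,N_{r+1}\le|Y|(n+1)N_r$. So the algorithm runs in time $\mathrm{poly}(n,T,N_r)$.

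A hypothesis encodes a pair $(J,B)$, where $J$ is a circuit of size at most $S$ and $B$ is a list of $k$ states. It denotes $J$. Malformed strings encode a fixed default pair, and $L=O(S\log(S+n)+kn)$ bits suffice. The hypothesis *passes* a record if:

- **(A)** $J$ contains every state reported to be in $\mathrm{Fwd}_s$, and no state reported to be in $\mathrm{Bwd}_s$.
- **(B)** $J$ splits no open edge that has an endpoint in $Y$.
- **(C)** For every $x\in O\setminus J$ there is $b\in B$ with $[x,b]\cap O\cap J=\emptyset$.

All three conditions can be tested from the record in polynomial time. Condition (C) is (1) restricted to $O$. The restriction matters: (1) quantifies over all states, so it cannot be imposed directly when sampling with Theorem 1.

**Lemma 4.** *Let $I$ be an inductive invariant of mesh at most $r$ with respect to $W$, and let $B$ be a basis for $I$. Then $(I,B)$ passes every record of Algorithm 2.*

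*Proof.* Condition (A) holds for every inductive invariant. An open edge lies in a cube of dimension $r+1$ that misses $W$. By Definition 3, $I$ does not split this cube, which gives (B). Condition (C) follows from (1). ∎

The next lemma is the heart of the paper. The set $G$ in its statement is unknown to Algorithm 2.

**Lemma 5.** *Consider a run of Algorithm 2. Let $Z\subseteq O\setminus W$, and let $G$ be a set of states such that*
$$\text{for every } z\in Z \text{ there is } g\in G \text{ with } [z,g]\cap O\subseteq Z. \tag{2}$$
*If the final state $y_j$ is in $Z$ for more than $|G|(1+N_r)$ indices $j$, then $x_i$ and $x_j$ are linked for some $i\neq j$.*

*Proof.* For each $j$ with $y_j\in Z$, choose $g_j\in G$ with $[y_j,g_j]\cap O\subseteq Z$. Call $j$ *near* if $y_j$ is within distance $r$ of $g_j$, and *far* otherwise. We first prove two facts about a far index $j$.

*(i) Every edge of $[y_j,g_j]$ with an endpoint $u\in Y$ is open.* The interval has dimension at least $r+1$, so the edge lies in a cube $C\subseteq[y_j,g_j]$ of dimension exactly $r+1$. All states of $C$ are within distance $r+1$ of $u$, so $C\subseteq O$. Thus $C\subseteq[y_j,g_j]\cap O\subseteq Z$, and $C$ misses $W$.

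*(ii) We have $y_j\le g_j$.* Otherwise some bit is 1 in $y_j$ and 0 in $g_j$. Lowering this bit moves $y_j$ along an edge of $[y_j,g_j]$. By (i) the edge is open, so step 1 would not have stopped at $y_j$.

Label a near index $j$ by $(g_j,y_j)$, and a far index $j$ by $(g_j,*)$. There are at most $|G|(N_r+1)$ labels, so two indices $i\ne j$ share a label.

If both are near, then $y_i=y_j$. If both are far, let $g=g_i=g_j$. By (ii), $y_i\lor y_j\le g$. The path that climbs from $y_i$ to $y_i\lor y_j$ therefore lies in $[y_i,g]$. Its states were inspected in step 2, so by (i) its edges are open. The same holds for the path that climbs from $y_j$.

In either case, adding the two descents of step 1 gives a walk from $x_i$ to $x_j$ along open edges between inspected states. By (B), no passing hypothesis distinguishes $x_i$ from $x_j$. ∎

*Proof of Theorem 3.* Take $W=\mathrm{Fwd}_s$ and $D=k(1+N_r)$. Let $c^*$ encode $I$ together with a basis, padded to $k$ states. Lemma 4 gives (P1).

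For (P2), let $(J,B)$ and $(J',B')$ pass, and put $Z=O\setminus J'$ and $G=B'$. Condition (A) for $J'$ shows that $Z$ misses $W$. Condition (C) for $(J',B')$ is exactly (2). If $x_j\in J\setminus J'$, then (B) shows that the descent from $x_j$ stays outside $J'$, so $y_j\in Z$. Lemma 5 now gives (P2).

Algorithm 2 is therefore a probe of width $D$, and Theorem 2 completes the proof. ∎

**Remark 1 (Unknown parameters).** A run with wrong parameters cannot return a wrong answer, so the parameters can be searched for. In stage $i=1,2,\dots$, for every tuple of parameters bounded by $2^i$, run $i$ independent copies for $2^i$ steps each. Stage $i$ costs $2^{O(i)}$. Once $2^i$ exceeds the correct parameters and twice the corresponding expected time, stage $i$ fails with probability at most $2^{-i}$. The expected total time is therefore still polynomial.

**Remark 2 (Backwards fence).** Applying Theorem 3 to the dual system gives the same bound for the backwards mesh, with $\mathrm{mdim}(\neg I)$ in place of $\mathrm{mdim}(I)$.

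**Remark 3 (Comparison with the CDNF algorithm).** The algorithm of [9] uses the pre-states $\sigma$ of its counterexamples as a basis, and writes each $\mathcal M_\sigma(I)$ in DNF. The first choice causes its dependence on $\mathrm{cnf}(I)$, and the second its dependence on $\mathrm{dnf}(I)$. Our algorithm computes no monotonization and need not identify a basis. In exchange it is randomized, has a larger polynomial bound, and makes additional SAT calls for sampling.

## 6 Efficient Inference With the Mixed Fence

Under the mixed fence, the complement of $I$ may contain many states of $W$. It can then no longer serve as the set $Z$ of Lemma 5. The *difference* of two passing hypotheses still misses the observed part of $W$. When one of the two is a short DNF, this difference also satisfies (2) with a small set $G$.

**Theorem 4.** *Suppose that a system has an inductive invariant $I$ with $\mathrm{dnf}(I)\le m$, $\mathrm{mdim}(I)\le k$, and mixed $s$-mesh at most $r$. A randomized algorithm with a SAT oracle finds an inductive invariant, represented by a circuit, in expected time $\mathrm{poly}(n,m,k,N_r)$. The same holds if instead $\mathrm{cnf}(I)\le m$ and $\mathrm{mdim}(\neg I)\le k$.*

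*Proof.* The second statement follows from the first by duality. For the first, assume $m,k\ge1$, and run Algorithm 2 with $W=\mathrm{Fwd}_s\cup\mathrm{Bwd}_s$ and $D=mk(1+N_r)$. A hypothesis now encodes a DNF $J$ with at most $m$ terms and a list $B$ of $k$ states, so $L=O((m+k)n)$. Passing is again defined by (A)–(C), and Lemma 4 gives (P1).

For (P2), let $(J,B)$ and $(J',B')$ pass, and put
$$Z=(O\cap J)\setminus J'.$$
By (A), $J'$ contains $O\cap\mathrm{Fwd}_s$, and $J$ misses $O\cap\mathrm{Bwd}_s$. Hence $Z$ misses $W$.

For a term $t$ and a state $b$, let $\pi_t(b)$ be $b$ with the bits fixed by $t$ overwritten by their values in $t$. Put
$$G=\{\pi_t(b): t \text{ is a term of } J,\ b\in B'\},$$
so that $|G|\le mk$.

To verify (2), let $z\in Z$. Choose a term $t$ of $J$ that $z$ satisfies. By (C), choose $b\in B'$ with $[z,b]\cap O\cap J'=\emptyset$. Since $z\in t$, we have $[z,\pi_t(b)]=[z,b]\cap t$. Every state of $O$ in this interval is in $J$ and outside $J'$, as required.

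Finally, if $x_j\in J\setminus J'$, then (B), applied to both hypotheses, gives $y_j\in Z$. Lemma 5 gives (P2), and Theorem 2 completes the proof. Unknown parameters are handled as in Remark 1. ∎

**Corollary 1.** *If a system has a mixed $s$-fenced invariant $I$, then an inductive invariant can be found with a SAT oracle in expected time polynomial in $n$, $\mathrm{cnf}(I)$ and $\mathrm{dnf}(I)$. In particular, the expected time is polynomial in $n$ and the size of a decision tree for $I$.*

*Proof.* Combine Theorem 4 with Lemma 1. The number of leaves of a decision tree bounds both the CNF size and the DNF size. ∎

## 7 Lower Bounds and the Classification

### 7.1 Lower Bounds

A *black-box* algorithm is given $\mathit{Init}$ and $\mathit{Bad}$. It accesses $\delta$ only through SAT calls on circuits that may contain *$\delta$-gates*, each of which evaluates $\delta$ on a pair of states. Its *cost* is the total number of $\delta$-gates in its calls. Thus an invariant check costs 1, and a BMC call of depth $s$ costs $s$. The algorithms of §5 and §6 are black-box.

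In the lower bounds, the solver returns the lexicographically first model. The algorithm may be randomized, and its other computation is free.

**Theorem 5.** *For each item below there is a family of systems over $n$ variables with the following properties. The sets $\mathit{Init}$ and $\mathit{Bad}$ have circuits of size $\mathrm{poly}(n)$. Every system has an inductive invariant $I$ with $\mathrm{size}(I)\le\mathrm{poly}(n)$ that is as described, already for $s=0$. Any black-box algorithm of cost at most $t$ that succeeds with probability at least $1/2$ on every system of the family has $t\ge(K-3)/4$.*

1. *Let $q\ge1$, $n\ge4q$ and $K=2^q$. The invariant is forwards fenced, with $\mathrm{dnf}(I)\le2n$ and $\mathrm{mdim}(I)\le K^2$.*
2. *Let $h\ge2$ be even, let $w\ge2$ be a power of two, and let $n=hw$ and $K=w^{h/2}$. The invariant is mixed fenced, has forwards mesh at most $h$, and has $\mathrm{mdim}(I)=\mathrm{mdim}(\neg I)=1$.*

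By Markov's inequality, an algorithm that always succeeds has expected cost $\Omega(K)$ on some system of the family.

Both families encode a counter, which is a simplified relative of the hard systems of [7]. Its states are pairs $(y,z)\in\{0,\dots,K-1\}^2$. States with $y=0$ are initial, and states with $y=K-1$ are bad. The transitions depend on a set $A\subseteq\{0,\dots,K-2\}\times\{0,\dots,K-1\}$. From $(y,z)$ the counter may always move to any $(y,z')$. If $(y,z)\in A$, it may also move to any $(y+1,z')$.

A *stop* is a value $y^*\le K-2$ such that $(y^*,z)\notin A$ for all $z$. If there is no stop, a bad state is reachable.

An *embedding* is an injective map $\mathrm{enc}$ from counter states to $\{0,1\}^n$, whose images we call *codewords*, together with a declaration of each non-codeword as initial or bad. Codewords behave as in the counter, and non-codewords take part in no transitions. If $y^*$ is a stop, then
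$$I=\{\text{initial non-codewords}\}\cup\{\mathrm{enc}(y,z): y\le y^*\} \tag{3}$$
is an inductive invariant.

**Lemma 6.** *Fix an embedding. For every black-box algorithm of cost at most $t$, there is a set $A$ with a stop on which the algorithm succeeds with probability at most $(2t+1)/(K-1)$.*

*Proof.* We may assume that on every system the algorithm aborts before exceeding cost $t$. Fix its random choices. Draw $z_0,\dots,z_{K-2}\in\{0,\dots,K-1\}$ and $y^*\in\{0,\dots,K-2\}$ independently and uniformly. Put
$$A_0=\{(y,z_y): y\le K-2\},\qquad A_1=A_0\setminus\{(y^*,z_{y^*})\}.$$
Then $A_0$ has no stop, and $A_1$ has the stop $y^*$. The corresponding relations $\delta_0$ and $\delta_1$ differ only on pairs with pre-state $u=\mathrm{enc}(y^*,z_{y^*})$.

Say that a run *touches* a state if, when one of its calls is evaluated on the returned model, some $\delta$-gate receives that state as its pre-state. A run touches at most $t$ states. The run on $\delta_0$ does not depend on $y^*$, so it touches $u$ with probability at most $t/(K-1)$. Given $y^*$ and $A_1$, the value $z_{y^*}$ is still uniform. So the run on $\delta_1$ touches $u$ with probability at most $t/K$.

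If neither run touches $u$, the two runs coincide, by induction on the calls. Indeed, suppose that both make the same call. A model returned in either run evaluates identically, gate by gate, under the other relation. So either both calls are unsatisfiable, or they have the same first model.

Finally, suppose that the run on $\delta_0$ outputs a set $H$. That system has no inductive invariant, so $H$ has a counterexample, which we fix independently of $y^*$. It is also a counterexample for $\delta_1$ unless it is a transition from $u$. This has probability at most $1/(K-1)$.

Hence the run on $\delta_1$ succeeds with probability at most $(2t+1)/(K-1)$. Averaging over the algorithm's random choices gives a fixed $A_1$ with the same bound. ∎

*Proof of Theorem 5.* Each family consists of the embedded counters that have a stop, with $I$ as in (3). Lemma 6 gives the bound on $t$. It remains to specify the embeddings, for which the circuit size bounds will be evident.

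*Item 1.* Write a counter state in $2q$ bits, replace each bit $a$ by the pair $(a,\neg a)$, and append $n-4q$ zeros. Declare all non-codewords initial.

Every state outside $I$ is a codeword, and all neighbors of a codeword are non-codewords. So $I$ is forwards 0-fenced. The non-codewords have a DNF with $n$ terms: two for each pair, and one for each appended bit. The comparison $y\le y^*$ needs at most $q+1$ more terms, so $\mathrm{dnf}(I)\le2n$. There are at most $K^2$ states outside $I$, and by (1) they form a basis.

*Item 2.* Since $K^2=w^h$, a counter state can be written as $h$ digits in base $w$. Encode each digit by a block of $w$ bits with a single 1, so that every codeword has weight $h$. Declare a non-codeword initial if its weight is at least $h$, and bad otherwise.

Then $I$ contains all states of weight above $h$, and none of weight below $h$. Hence $I$ is monotone, and both $I$ and $\neg I$ have monotone dimension 1. Every edge has an endpoint whose weight is not $h$, and that endpoint is initial or bad. So $I$ is mixed 0-fenced. Every cube of dimension above $h$ contains a state of weight above $h$, which is initial. So the forwards mesh is at most $h$. ∎

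**Remark 4 (The parameters of Theorem 3).** Item 1 gives a lower bound of $\Omega(\sqrt k)$ for $r=0$ and $k=4^q\le2^{n/2}$. Item 2 with $r=h$ gives a lower bound of $\Omega(N_r^{1/6})$ for $k=1$, because $N_h\le(ew)^h\le w^{3h}=K^6$. For black-box algorithms, the dependence of Theorem 3 on each of $k$ and $N_r$ is therefore optimal up to a polynomial.

### 7.2 The Classification

Let $\mathcal P$ be a subset of the measures $\mathrm{cnf}(I)$, $\mathrm{dnf}(I)$, $\mathrm{mdim}(I)$ and $\mathrm{mdim}(\neg I)$. Call $\mathcal P$ *sufficient* for a type of fence if some randomized black-box algorithm has the following guarantee. Whenever a system has an $s$-fenced invariant $I$ of that type, the algorithm finds an inductive invariant in expected time polynomial in $n$, $s$, the sizes of $\mathit{Init}$ and $\mathit{Bad}$, $\mathrm{size}(I)$, and the measures in $\mathcal P$.

**Theorem 6.**

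1. *$\mathcal P$ is sufficient for the forwards fence if and only if it contains $\mathrm{mdim}(I)$ or $\mathrm{cnf}(I)$.*
2. *$\mathcal P$ is sufficient for the backwards fence if and only if it contains $\mathrm{mdim}(\neg I)$ or $\mathrm{dnf}(I)$.*
3. *$\mathcal P$ is sufficient for the mixed fence if and only if it includes one of the pairs $\{\mathrm{dnf}(I),\mathrm{mdim}(I)\}$, $\{\mathrm{cnf}(I),\mathrm{mdim}(\neg I)\}$ and $\{\mathrm{cnf}(I),\mathrm{dnf}(I)\}$.*

*Proof.* Sufficiency follows from Theorem 3, Remark 2, Theorem 4 and Lemma 1.

For necessity in item 1, suppose that $\mathcal P\subseteq\{\mathrm{dnf}(I),\mathrm{mdim}(\neg I)\}$. In the first family of Theorem 5 with $n=4q$, both measures are at most $2n$, while the cost is $\Omega(2^{n/4})$. Item 2 follows by duality.

For item 3, suppose that $\mathcal P$ includes none of the three pairs. If $\mathrm{dnf}(I)\in\mathcal P$, then $\mathcal P\subseteq\{\mathrm{dnf}(I),\mathrm{mdim}(\neg I)\}$. The same family applies, since a forwards-fenced invariant is mixed fenced. If $\mathrm{cnf}(I)\in\mathcal P$, its dual applies. Otherwise $\mathcal P\subseteq\{\mathrm{mdim}(I),\mathrm{mdim}(\neg I)\}$. In the second family of Theorem 5 with $w=2$, both measures equal 1, while the cost is $\Omega(2^{n/4})$. ∎

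**Remark 5 (Algorithms that read $\delta$).** When $A$ is given by a formula, the systems in this proof have polynomial-size descriptions, and deciding whether $A$ has a stop is $\Sigma_2^P$-complete. An efficient inference algorithm would decide this problem: run it with a timeout and check its output. So unless $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$, Theorem 6 also holds for algorithms that are given $\delta$ explicitly and may take time polynomial in its size.

## 8 Related Work

***Complexity of invariant inference.*** Lahiri and Qadeer [13] and Feldman, Immerman, Sagiv and Shoham [7] established that inference is hard even with a SAT oracle. The latter also proved exponential lower bounds in the Hoare-query model. Our counter follows their idea of hiding an $\exists\forall$ search in the transition relation. The new part of §7 is the embeddings, which show that this hardness survives the fence conditions.

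***Inference under fence conditions.*** The fence conditions come from [8]. That paper treats monotone and almost-monotone normal forms under a one-sided fence. It also translates every exact learning algorithm with membership and equivalence queries into an inference algorithm when *both* fences hold. The mixed fence goes in the opposite direction, since it is implied by either fence alone.

The closest result to ours is the theorem of Feldman and Shoham [9], which uses $O(n^2\,\mathrm{cnf}(I)\,\mathrm{dnf}(I))$ calls under a one-sided fence. Theorem 3 enlarges its class of invariants, and Corollary 1 weakens its reachability assumption. Their algorithm remains preferable where it applies, as it is deterministic and much cheaper. Frenkel et al. [10] combine forwards and backwards reasoning for a different purpose, the simplification of safety proofs.

***The monotone theory.*** Bshouty [5] learns a function in time polynomial in its DNF size and the size of a *given* basis. Without a basis, his bound depends on the CNF size. Walking towards a fixed state by single bit flips is a standard device in exact learning [1, 5], and the reading of monotonization as visibility appears in [9]. To our knowledge, joining the endpoints of such walks in order to use an unknown basis, as in Lemma 5, is new.

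***Learning with an NP oracle.*** Sampling consistent hypotheses with an NP oracle and letting them vote is due to Bshouty, Cleve, Gavaldà, Kannan and Tamon [6]. Juba and Meel [12] apply this method to functional synthesis. It relies on counterexamples that refute the vote decisively. Invariant checks may instead return implications, as Garg et al. [11] emphasized, and learning from implications is provably harder [7]. Algorithm 1 adapts the method of [6] to this setting by adding multiple thresholds and the probe.

## 9 Conclusion

Under the forwards fence, a small circuit and a small monotone dimension suffice for efficient randomized inference with a SAT oracle, while a short DNF alone does not suffice for black-box algorithms. Under the mixed fence, a short DNF and a small monotone dimension suffice together, and neither suffices alone. Both upper bounds exploit a monotone basis without constructing it.

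We leave three questions open: whether these bounds can be achieved deterministically, whether the output can be kept in the syntactic class of the target invariant, and whether the dependence on the mesh in Theorem 4 can be improved.
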